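# A SHORT PROOF OF THE OPTIMALITY EQUATION FOR RECURSIVE REWARD SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Bellman's principle of optimality [3] reduces a sequential decision problem to a recurrence relation for its optimal returns. Nemhauser [11] and Karp and Held [8] justified this reduction for returns that are built up recursively and monotonically. Furukawa and Iwamoto [7] treated finite-stage problems on Borel spaces in which the suprema need not be attained. Their main result is that recursiveness, monotonicity and a Lipschitz condition imply the recurrence relation, in a deterministic and a stochastic version (Theorems 2.2 and 3.2 of [7]). From it they derive a weak principle of optimality and, under strict monotonicity, a strong one.

The difficulty lies in the stochastic version. The optimal return need not be Borel, so one must show that it can be integrated. One must also assemble nearly optimal continuations from different states into a single policy. For these steps [7] uses three lemmas that it does not prove: a reduction to Markov policies, a measurability theorem of Strauch [15], and the existence of almost everywhere $\varepsilon$-optimal policies.

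There are two standard ways to supply such steps.

* Strauch's method shows that the laws of the controlled process form a Borel set in a space of probability measures. It then selects a law measurably and disintegrates it to recover a policy. See Yu [16] for a recent account, and El Karoui and Tan [6] for a related treatment.
* The method of Blackwell, Freedman and Orkin [5] and Bertsekas and Shreve [4] shows that the Bellman operator preserves semianalytic functions. It rests on the analyticity of $\{p: p(D)>r\}$ for analytic $D$, an integration theorem derived from this, and the Jankov–von Neumann theorem [4, Propositions 7.43 and 7.47–7.50]. The resulting policies are universally measurable and must still be modified to become Borel.

Light [10] gives a short proof for discounted problems. It takes preservation of measurability and the existence of selections as hypotheses, and in the general case quotes them from [4].

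We give a proof in which the decision maker chooses only one real number $\theta$. This number encodes the present action together with a rule that turns the next state into the next such number. If $R_n(s,\theta)$ is the resulting return, the whole induction step is

$$U_n(s)\le \sup_a\int g_n(s,a,s';U_{n+1}(s'))\,q_n(ds'|s,a)\le\sup_\theta R_n(s,\theta)\le U_n(s).$$

The proof needs no space of measures, no disintegration, no calculus of semianalytic functions, no non-Borel policies and no preliminary reduction to Markov policies. A lemma on polynomial approximation (Lemma 3.2) replaces them. The only other ingredient is an almost everywhere selection (Lemma 3.1), a form of which both standard methods also need. We prove both lemmas. Beyond a first course in analysis and measure theory, we use two facts, where $\mathbb N$ denotes the positive integers.

**(F1)** Every nonempty Borel subset of a Euclidean space is a continuous image of $\mathbb N^{\mathbb N}$ [9, Theorem 13.7].

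**(F2)** There is a Borel map of $\mathbb R$ onto $\mathbb R^m\times\mathbb N^{\mathbb N}$ [9, Theorem 15.6].

The ideas behind the lemmas are classical. Lemma 3.1 is a form of the selection theorem of von Neumann [12] and Aumann [2]. Its proof combines von Neumann's choice of a least branch with the measurable hull argument for the Suslin operation (see [13]). Lemma 3.2 combines almost everywhere approximation by polynomials with Lebesgue's idea of a universal function; compare [1]. Selecting controls rather than laws, under a fixed reference measure, occurs in Soner and Touzi [14]. Our contribution is to close the induction with one family of policies that serves all transition laws at once. We have not found this argument in the literature.

Section 2 treats the deterministic case by the standard argument, for which we claim no novelty. Section 3 treats the stochastic case. Together they prove Theorems 2.1–2.5 and 3.1–3.5 of [7] under the selector and boundedness assumptions of that paper, with its Lipschitz condition weakened to left continuity. In the stochastic case we state two conventions that are tacit in [7]: the sets of admissible state-action pairs are Borel, and stochastic recursiveness holds from every starting stage. Section 4 shows that the stochastic results of [7] fail without them.

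## 2. Deterministic case.

### 2.1. Notation and definitions.

We use the model of [7], but index returns by the current stage. Thus our $u_n$ and $U_n$ are the $u^{N-n+1}$ and $U^{N-n+1}$ of that paper.

The state space $S$ is a nonempty Borel subset of $\mathbb R^l$. At stage $n$ $(1\le n\le N)$ the actions admissible at $s$ form a nonempty Borel set $A_n(s)\subset\mathbb R^m$. Put

$$\Gamma_n=\{(s,a):a\in A_n(s)\},\qquad H_n=\Gamma_1\times\cdots\times\Gamma_{n-1}\times S .$$

Elements of $H_n$ are written $h_n=(s_1,a_1,\dots,s_n)$. The motion is given by Borel maps $T_n:\Gamma_n\to S$.

A *reward system* consists of a Borel function $d:S\to\mathbb R$ and real Borel functions

$$g_{nk}(s_n,a_n,\dots,s_k;c),\qquad 1\le n\le k\le N+1,\quad c\in\mathbb R,$$

with $g_{nn}(s;c)=c$. We abbreviate $g_{n,n+1}$ to $g_n$. The *return from stage $n$* is

$$G_n=g_{n,N+1}(s_n,a_n,\dots,s_{N+1};d(s_{N+1})).$$

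A *policy* $\pi$ is a sequence of Borel maps $\pi_n$ on $H_n$ with $\pi_n(h_n)\in A_n(s_n)$. It is *Markov* if each $\pi_n$ depends only on $s_n$. Let $I_n(\pi)(h_n)$ be the value of $G_n$ when $\pi$ is followed from $h_n$, and let $u_n=\sup_\pi I_n(\pi)$. A policy is *optimal* if $I_1(\pi)=u_1$.

### 2.2. Recurrence relations and the principle of optimality.

The following assumptions of [7] are in force in this subsection.

**(G1)** For each $n$ there is a Borel map $\phi_n$ on $S$ with $\phi_n(s)\in A_n(s)$.

**(G2)** For fixed $n$ and $s_n$, the return $G_n$ is bounded in its other variables.

**DEFINITION 2.1.** The system is *recursive* if, whenever $k\ge n+2$,

$$g_{nk}(s_n,\dots,s_k;c)=g_n\big(s_n,a_n,s_{n+1};g_{n+1,k}(s_{n+1},\dots,s_k;c)\big).$$

**DEFINITION 2.2.** The system is *monotone* (*strictly monotone*) if each function $c\mapsto g_n(s,a,s';c)$ is nondecreasing (strictly increasing).

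**CONDITION (C).** Each function $c\mapsto g_n(s,a,s';c)$ is continuous from the left.

Condition (L) of [7] requires that, for small $\varepsilon>0$, the bound $g_n(s,a,s';c+\varepsilon)-g_n(s,a,s';c)\le K_n\varepsilon$ hold for all arguments. For a monotone system it implies (C).

**THEOREM 2.1.** *Suppose the system is recursive and monotone and satisfies* (C). *Then $u_n(h_n)$ depends only on $s_n$ and equals the supremum over Markov policies. Moreover $u_{N+1}=d$ and*

$$u_n(s)=\sup_{a\in A_n(s)}g_n\big(s,a,T_n(s,a);u_{n+1}(T_n(s,a))\big),\qquad s\in S,\ 1\le n\le N. \tag{2.1}$$

PROOF. Let $X_n(s)$ be the set of values of $G_n$ along paths with $s_n=s$, $a_k\in A_k(s_k)$ and $s_{k+1}=T_k(s_k,a_k)$. Each such path is followed by a Markov policy, obtained by changing the value of $\phi_k$ at the single point $s_k$ to $a_k$. Hence both suprema equal $\sup X_n(s)$. By recursiveness,

$$X_n(s)=\bigcup_{a\in A_n(s)}\big\{g_n(s,a,T_n(s,a);x):x\in X_{n+1}(T_n(s,a))\big\}.$$

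A nondecreasing left continuous function commutes with the supremum of a nonempty bounded set. This gives (2.1). ∎

**THEOREM 2.2** (*Principles of optimality*). *Under the assumptions of Theorem 2.1, let $\pi$ be optimal, and let $h_k$ be the history it generates from $s_1$. Then*

$$g_{1k}\big(h_k;I_k(\pi)(h_k)\big)=g_{1k}\big(h_k;u_k(s_k)\big),\qquad 1\le k\le N .$$

*If the system is strictly monotone, then $I_k(\pi)(h_k)=u_k(s_k)$.*

PROOF. The function $\gamma=g_{1k}(h_k;\cdot)$ is the composition of the functions $g_n(s_n,a_n,s_{n+1};\cdot)$ for $n<k$. Optimality, monotonicity and repeated use of (2.1) give

$$u_1(s_1)=\gamma\big(I_k(\pi)(h_k)\big)\le\gamma\big(u_k(s_k)\big)\le u_1(s_1).$$

This proves the first assertion. In the strictly monotone case $\gamma$ is injective, which proves the second. ∎

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.1, a Markov policy $f$ is optimal if $f_n(s)$ attains the supremum in* (2.1) *for all $n$ and $s$.*

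PROOF. Recursiveness and (2.1) give $I_n(f)=u_n$ by backward induction. ∎

## 3. Stochastic case.

### 3.1. Notation and definitions.

The maps $T_n$ are now replaced by Borel transition kernels $q_n(ds'|s,a)$. A *policy* is a sequence of Borel kernels $\pi_n(da|h_n)$ concentrated on $A_n(s_n)$. Markov policies remain nonrandomized, as in Section 2. Let $P^\pi_{h_n}$ and $E^\pi_{h_n}$ denote probability and expectation for the process continued from $h_n$ under $\pi$. Put

$$J_n(\pi)(h_n)=E^\pi_{h_n}[G_n],\qquad U_n=\sup_\pi J_n(\pi).$$

A policy is *optimal* if $J_1(\pi)=U_1$. As in [7], the expectations that occur in definitions are understood to exist.

Throughout this section the sets $\Gamma_n$ are Borel, and we assume (G1) and the following two conditions of [7].

**(G3)** The function $d$ is bounded.

**(G4)** Whenever $w:S\to\mathbb R$ is bounded, so is $g_n(s,a,s';w(s'))$ on $\Gamma_n\times S$.

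**DEFINITION 3.1.** The system is *stochastically recursive* if, for all $\pi$, all $n$ and $k\ge n+2$, all $h_n$ and all bounded Borel $w$ on $H_k$,

$$E^\pi_{h_{n+1}}\big[g_{nk}(s_n,\dots,s_k;w(h_k))\big]=g_n\Big(s_n,a_n,s_{n+1};E^\pi_{h_{n+1}}\big[g_{n+1,k}(s_{n+1},\dots,s_k;w(h_k))\big]\Big)$$

holds $P^\pi_{h_n}$-almost surely.

**DEFINITION 3.2.** A monotone system is *stochastically strictly monotone* if, for all $n$, $\pi$ and $s_1$,

$$\int_B g_n(s_n,a_n,s_{n+1};v(h_{n+1}))\,dP^\pi_{s_1}<\int_B g_n(s_n,a_n,s_{n+1};w(h_{n+1}))\,dP^\pi_{s_1}$$

whenever $v,w$ are bounded Borel functions with $v<w$ on a Borel set $B\subset H_{n+1}$ of positive probability.

(In [7] the space containing $B$ is printed with index $n-1$. We read $n+1$, the index of the domain of the integrands.)

For a monotone system and a bounded Borel function $w$ on $H_{n+1}$, define

$$(L^\pi_nw)(h_n)=\int\pi_n(da|h_n)\int g_n\big(s_n,a,s';w(h_n,a,s')\big)\,q_n(ds'|s_n,a).$$

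The operator $L^\pi_n$ preserves order. The function $L_n^\pi w$ is Borel, and by (G4) applied to constants it has a bound that depends only on a bound for $w$.

If the system is also stochastically recursive, integrating the identity in Definition 3.1 and iterating gives

$$E^\pi_{h_n}\big[g_{nk}(s_n,\dots,s_k;w(h_k))\big]=(L^\pi_n\cdots L^\pi_{k-1}w)(h_n),\qquad n<k. \tag{3.1}$$

In particular,

$$J_n(\pi)=L^\pi_nJ_{n+1}(\pi),\qquad J_{N+1}(\pi)=d, \tag{3.2}$$

so the functions $J_n(\pi)$ are Borel and bounded uniformly in $\pi$.

### 3.2. Recurrence relations and the principle of optimality.

We begin with two lemmas that do not involve the decision problem.

**LEMMA 3.1.** *Let $F:S\times\mathbb R\to\mathbb R$ be bounded and Borel, and put $v(s)=\sup_\theta F(s,\theta)$. For every probability measure $p$ on $S$ there are Borel maps $y_i:S\to\mathbb R$ such that*

$$F(s,y_i(s))\uparrow v(s)\qquad\text{for } p\text{-almost every } s .$$

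*In particular, $v$ is universally measurable.*

PROOF. Let $B\subset S\times\mathbb R$ be a nonempty Borel set. We first find a Borel map $y$ with $(s,y(s))\in B$ for every $s$ in the projection of $B$, apart from a null set.

By (F1), $B$ is the image of a continuous map $z\mapsto(\xi(z),\eta(z))$ on $\mathbb N^{\mathbb N}$. For a finite word $t$ let

$$D_t=\{\xi(z):z\text{ begins with }t\}.$$

Among the Borel sets lying between $D_t$ and its closure in $S$, choose one of least measure and call it $C_t$. (Intersect a minimizing sequence.) Since $D_t=\bigcup_jD_{tj}$, the set $C_t\cap\bigcup_jC_{tj}$ is also a candidate, so $C_t\setminus\bigcup_jC_{tj}$ is null. Let $Z$ be the union of these countably many null sets.

For $s\in C_\emptyset\setminus Z$, build $z(s)\in\mathbb N^{\mathbb N}$ one letter at a time: having reached a word $t$ with $s\in C_t$, append the least $j$ with $s\in C_{tj}$. Each letter is a Borel function of $s$. The point $s$ lies in the closure of $D_t$ for every initial segment $t$ of $z(s)$, so $\xi(z(s))=s$ by continuity. Thus $y(s)=\eta(z(s))$, extended by $0$ to the rest of $S$, is as required.

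Now apply this to each nonempty set $B=\{F>r\}$ with $r$ rational, obtaining maps $y^r$. Outside one null set, $v(s)>r$ implies $F(s,y^r(s))>r$, and therefore $v(s)=\sup_rF(s,y^r(s))$. List the maps $y^r$ in a sequence. Let $y_i(s)$ be the value at $s$ of whichever of the first $i$ maps makes $F$ largest there, taking the earliest in case of a tie. ∎

**LEMMA 3.2.** *There are Borel maps $\alpha:\mathbb R\to\mathbb R^m$ and $\tau:\mathbb R\times S\to\mathbb R$ with the following property. For every $a\in\mathbb R^m$, every probability measure $p$ on $S$ and every Borel map $y:S\to\mathbb R$, some $\theta\in\mathbb R$ satisfies*

$$\alpha(\theta)=a,\qquad \tau(\theta,\cdot)=y\quad p\text{-almost everywhere}.$$

PROOF. Let $e_1,e_2,\dots$ be the polynomials on $\mathbb R^l$ with rational coefficients. Write the map of (F2) as $\theta\mapsto(\alpha(\theta),j_1(\theta),j_2(\theta),\dots)$. Put

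$$\tau(\theta,s)=\lim_{i\to\infty}e_{j_i(\theta)}(s)$$

where a finite limit exists, and $\tau(\theta,s)=0$ elsewhere. This map is Borel.

Given $p$ and $y$, Lusin's theorem provides compact sets $S_i\subset S$ with $p(S_i)>1-2^{-i}$ such that the restriction of $y$ to $S_i$ is continuous. By the Stone–Weierstrass theorem, some $e_{j_i}$ is within $1/i$ of $y$ on $S_i$. Almost every $s$ lies in all but finitely many $S_i$, so $e_{j_i}\to y$ almost everywhere. Take a $\theta$ that is mapped to $(a,j_1,j_2,\dots)$. ∎

These maps define our family of policies. Let $\alpha_k(s,\theta)$ equal $\alpha(\theta)$ if this action belongs to $A_k(s)$, and $\phi_k(s)$ otherwise. The map $\alpha_k$ is Borel because $\Gamma_k$ is. The nonrandomized policy $\pi^{n,\theta}$ uses $\phi_k$ at the stages $k<n$. From stage $n$ on it follows the rule

$$\theta_n=\theta,\qquad a_k=\alpha_k(s_k,\theta_k),\qquad\theta_{k+1}=\tau(\theta_k,s_{k+1}).$$

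Its return $J_n(\pi^{n,\theta})(h_n)$ depends on $h_n$ only through $s_n$. We denote it by $R_n(s_n,\theta)$, with $R_{N+1}(s,\theta)=d(s)$.

**THEOREM 3.1.** *Suppose the system is stochastically recursive and monotone and satisfies* (C). *Then*

$$U_n(h_n)=\sup_{\theta\in\mathbb R}R_n(s_n,\theta), \tag{3.3}$$

*and this is a bounded, universally measurable function of $s_n$ alone. Moreover $U_{N+1}=d$ and*

$$U_n(s)=\sup_{a\in A_n(s)}\int g_n\big(s,a,s';U_{n+1}(s')\big)\,q_n(ds'|s,a),\qquad s\in S,\ 1\le n\le N. \tag{3.4}$$

PROOF. After moving to $s'$, the policy $\pi^{n,\theta}$ continues as $\pi^{n+1,\tau(\theta,s')}$ does. Hence (3.2) gives

$$R_n(s,\theta)=\int g_n\big(s,a,s';R_{n+1}(s',\tau(\theta,s'))\big)\,q_n(ds'|s,a),\qquad a=\alpha_n(s,\theta). \tag{3.5}$$

By backward induction each $R_n$ is bounded and jointly Borel. So $\sup_\theta R_n(\cdot,\theta)$ is universally measurable by Lemma 3.1.

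Formula (3.3) is trivial at stage $N+1$. Assume it at stage $n+1$. The integral in (3.4) is then defined, and we call it $Q(s,a)$. With $s=s_n$, it suffices to show that

$$U_n(h_n)\ \le\ \sup_{a\in A_n(s)}Q(s,a)\ \le\ \sup_\theta R_n(s,\theta)\ \le\ U_n(h_n).$$

The first inequality follows from (3.2) and monotonicity, because $J_{n+1}(\pi)\le U_{n+1}$ for every $\pi$. The third holds because each $\pi^{n,\theta}$ is a policy.

For the second, fix $a\in A_n(s)$ and let $p=q_n(\cdot|s,a)$. Lemma 3.1 gives Borel maps $y_i$ with $R_{n+1}(s',y_i(s'))\uparrow U_{n+1}(s')$ for $p$-almost every $s'$. Lemma 3.2 gives numbers $\theta^i$ with $\alpha(\theta^i)=a$ and $\tau(\theta^i,\cdot)=y_i$ almost everywhere. By (3.5), Condition (C) and bounded convergence,

$$R_n(s,\theta^i)=\int g_n\big(s,a,s';R_{n+1}(s',y_i(s'))\big)\,p(ds')\ \longrightarrow\ Q(s,a).\qquad∎$$

This proves the main theorem. The other stochastic theorems of [7] now follow from it.

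**THEOREM 3.2** (*Principles of optimality*). *Under the assumptions of Theorem 3.1, let $\pi$ be optimal and let $s_1\in S$. Then*

$$E^\pi_{s_1}\big[g_{1k}(h_k;J_k(\pi)(h_k))\big]=E^\pi_{s_1}\big[g_{1k}(h_k;U_k(s_k))\big],\qquad 1\le k\le N. \tag{3.6}$$

*If the system is stochastically strictly monotone, then $J_k(\pi)(h_k)=U_k(s_k)$ holds $P^\pi_{s_1}$-almost surely for each $k$.*

PROOF. Write $P$, $J_n$, $L_n$ for $P^\pi_{s_1}$, $J_n(\pi)$, $L_n^\pi$. For $k=1$ both assertions follow at once from optimality, so let $k\ge2$.

Since $U_k$ is universally measurable, its restriction to some Borel set $S'$ with $P(s_k\in S')=1$ is Borel. Put $w(h_k)=U_k(s_k)$ if $s_k\in S'$, and $w(h_k)=J_k(h_k)$ otherwise. Then $w$ is bounded and Borel, $J_k\le w\le U_k$ everywhere, and $w=U_k$ almost surely.

The operator $L_n$ preserves order and maps $J_{n+1}$ to $J_n$. By (3.4) it maps bounded Borel functions below $U_{n+1}$ to functions below $U_n$. Therefore

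$$J_n=L_n\cdots L_{k-1}J_k\ \le\ L_n\cdots L_{k-1}w\ \le\ U_n,\qquad n<k. \tag{3.7}$$

For $n=1$ the two ends agree, and (3.1) turns the resulting equality into (3.6).

For the second assertion, assume inductively that $J_{k-1}=U_{k-1}$ almost surely. Then (3.7) with $n=k-1$ shows that the two functions

$$g_{k-1}(s_{k-1},a_{k-1},s_k;J_k(h_k))\ \le\ g_{k-1}(s_{k-1},a_{k-1},s_k;w(h_k))$$

have the same $P$-integral. Hence they agree almost surely, and so do their integrals over $B=\{J_k<w\}$. Definition 3.2 forces $P(B)=0$. ∎

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, a Markov policy $f$ is optimal if $f_n(s)$ attains the supremum in* (3.4) *for all $n$ and $s$.*

PROOF. Relations (3.2) and (3.4) give $J_n(f)=U_n$ by backward induction. ∎

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, for every $n$ and every probability measure $p$ on $S$,*

$$\sup_{f\ \mathrm{Markov}}\int J_n(f)\,dp=\int U_n\,dp .$$

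*In particular, $U_n(s)$ is the supremum of $J_n(f)(s)$ over Markov policies.*

PROOF. We use backward induction, the case $n=N+1$ being trivial. Let $\varepsilon>0$. By (3.3) and Lemma 3.1 there is a Borel map $y$ with

$$\int R_n(s,y(s))\,dp>\int U_n\,dp-\varepsilon .$$

Put $f_n(s)=\alpha_n(s,y(s))$ and $\mu(ds,ds')=p(ds)\,q_n(ds'|s,f_n(s))$. Let $p'$ be the second marginal of $\mu$.

Since $J_{n+1}(f)\le U_{n+1}$, the induction hypothesis gives Markov policies $f^i$ with $J_{n+1}(f^i)\to U_{n+1}$ in $L^1(p')$. Passing to a subsequence, we have convergence from below $p'$-almost everywhere. We may take $f_n$ as the $n$-th rule of every $f^i$. By (3.2), Condition (C) and bounded convergence,

$$\int J_n(f^i)\,dp\ \longrightarrow\ \int g_n\big(s,f_n(s),s';U_{n+1}(s')\big)\,d\mu .$$

By (3.5) and monotonicity, this limit is at least $\int R_n(s,y(s))\,dp$. As $\varepsilon$ is arbitrary, the assertion follows. ∎

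## 4. Examples.

The first example shows that Condition (C) cannot simply be omitted. The other two show that the conventions stated in the Introduction are already needed in [7].

**EXAMPLE 1.** Let $N=2$ and $d=0$. Let $S$ and $A_1$ be single points, and let $A_2=(0,1)$. Put $g_2=g_{13}=a_2$, and

$$g_1(s,a,s';c)=\begin{cases}c,&c<1,\\ c+1,&c\ge1.\end{cases}$$

The system is monotone. It is recursive in both senses, because $a_2$ and its expectation are always less than $1$. The optimal returns from stages 1 and 2 are both $1$, but the right-hand sides of (2.1) and (3.4) for $n=1$ equal $2$.

**EXAMPLE 2.** Let $N=1$, $S=[0,1]$, $d=0$ and $g_1(s,a,s';c)=a+c$. Take a set $D\subset S$ that is not Lebesgue measurable. Let $A_1(s)=\{0,1\}$ for $s\in D$, and $A_1(s)=\{0\}$ otherwise. Each $A_1(s)$ is Borel and (G1) holds, but $\Gamma_1$ is not Borel. A Borel policy may choose the action $1$ at any one prescribed point of $D$, so $U_1$ is the indicator of $D$. Thus the measurability of the optimal returns, on which the integrals in (3.4) depend, fails.

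**EXAMPLE 3.** Let $N=3$, $S=\{0,1\}$ and $d=0$. Allow a single action, and let every transition lead to the state $0$. Put $g_{24}=s_2$, and let all other $g_{nk}$ with $n<k$ vanish. The system is monotone and satisfies (L). For a process begun at stage 1 we have $s_2=0$, so all the identities of Definition 3.1 hold almost surely for that process. Yet $U_2(1)=1$, while the right-hand side of (3.4) is $0$. A recurrence valid at all states therefore requires stochastic recursiveness to be read for later starting stages as well.
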